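# Second-Order Tracking of Drifting MDPs with Gap-Free Curvature Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a drifting Markov decision process (MDP) acts on a model that is slightly out of date. Zhang, Imani and Lan (2026) bound the resulting dynamic regret by the length $\mathrm{PL}$ of the path of models, its curvature $\mathrm{Curv}$, and an inverse-gap penalty for switches of the optimal action. We determine the worst-case cost of the delay.

Sample the path at $T$ equally spaced points, and in each round play an optimal policy of the previous round. If the optimal values have bounded span, the dynamic regret is $O(H(\mathrm{PL}+\mathrm{Curv})\log^3T/T)$, where $H=1/(1-\gamma)$. The bound involves no action gap, mixing time, or number of states or actions. For unit span and unit budgets, the worst case is
$$\Theta\big(H\log^3\min\{T,H\}\,/\,T\big),$$
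and a straight line attains it. In the same class, the worst-case total curvature of the optimal value, kinks included, is $\Theta(H\log^3H)$. On a single undiscounted trajectory, periodic replanning with a frozen model comes within $O(T^{1/3}\log T)$ of a clairvoyant controller, while every causal agent can be made to lose $\Omega(T^{1/3})$.

## 1 Introduction

Dynamic programming produces a policy for a given MDP. When rewards and transitions drift, that policy is used in a neighbouring MDP. The simulation lemma charges the distance between the two models, so the accumulated loss is bounded by the length of the path that the environment follows. This bound does not improve when the path is sampled more finely.

Zhang, Imani and Lan (2026) describe such a path by its length, its curvature, and a kink penalty $\Phi$ that integrates the inverse action gap. Assuming that optimal values are uniformly Lipschitz in the state, they obtain a regret bound with geometric term $H^2\mathrm{PL}+H^3\mathrm{Curv}+\Phi$. They also assert, without proof, that no solver can go below this term. Curvature appears there only as an extra cost, although a path that bends little should be easier to follow. We therefore ask: *does bounded curvature make a stale optimal policy accurate to second order, however many ties lie along the path?*

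If only rewards drift, convexity suggests that it does. A stale policy is a tangent to the optimal value, and a tangent is accurate to second order on average. Drifting transitions remove this convexity. The value of a stale policy can bend sharply downward, and an assumption on optimal values gives no direct control of it, because that policy is no longer optimal. We show that the answer is still yes, at the price of exactly three logarithms.

We prove the following.

- **A gap-free certificate.** Stale policies have second-order regret, with one power of the horizon and no kink term (Theorem 5.1).
- **Curvature of the solution.** Length and curvature of the model path bound the total curvature of the optimal value, including all its kinks (Theorem 5.2).
- **Sharpness.** Both bounds are attained up to constants on straight lines, including the cube of the logarithm (Theorem 5.3).
- **Control without resets.** Bounded curvature lowers the value of knowing the future from at least order $\sqrt T$ to order $T^{1/3}$, up to one logarithm (Theorem 6.1 and Proposition 6.2).

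## 2 Related Work

**Variation budgets and stale plans.** First-order perturbation bounds go back to Kearns and Singh (2002) and underlie the analysis of drifting MDPs (Gajane et al., 2019; Cheung et al., 2020). Musavi and Ornik (2026) and Musavi et al. (2026) study intermittent replanning. The latter's bound is first order in the drift and assumes mixing. Zhang, Nakahira and Qu (2024) use forecasts under a mixing condition. Hidajat (2026) expresses the cost of keeping the previous optimal policy as an expected Bellman advantage for fixed transitions, and leaves moving transitions open.

**Second-order sensitivity.** Classical expansions use the fundamental matrix of a fixed policy (Schweitzer, 1968), so a second derivative costs a further mixing time or horizon. Faster-than-linear loss is known under action-gap conditions (Farahmand, 2011) and for linear-quadratic control (Mania et al., 2019). The tangent argument for convex or concave parametrizations is standard (Giesen et al., 2012). Temporal smoothness also improves statistical rates in bandits (Jia et al., 2023; Suk, 2024), where there are no transitions.

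**This paper.** We adapt three known ideas. Bellman residuals control transition variances (Azar et al., 2013; Zurek and Chen, 2024). Dyadic second differences control first differences (Marchaud, 1927). Nonnegativity and a second-derivative bound control the derivative of a square root (Glaeser, 1963). The new step combines them into a self-bounding inequality in which the contribution of action switches cancels along the path.

## 3 Preliminaries

States and actions are finite, and $M(\tau)=(r_\tau,P_\tau)$, $\tau\in[0,1]$, is a $C^2$ path of MDPs. We extend it to $\mathbb R$ by holding it constant on either side of $[0,1]$. Fix an initial distribution $d_0$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

We give the states the discrete metric. The Lipschitz seminorm of Zhang, Imani and Lan is then $\mathrm{sp}(f)=\max f-\min f$. Their dual norm of a signed measure $\xi$ of mass zero is $\|\xi\|_{\rm TV}=\frac12\|\xi\|_1$, and $|\xi f|\le\|\xi\|_{\rm TV}\,\mathrm{sp}(f)$.

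**Two criteria.** In the discounted case, $V_\tau=V^\star_\tau$ is the optimal value and $H=1/(1-\gamma)$. In the undiscounted case, $H=\infty$, and we assume that a scalar $\rho_\tau$ and a function $V_\tau$ solve
$$\rho_\tau+V_\tau(s)=\max_a\{r_\tau(s,a)+P_\tau V_\tau(s,a)\}.\tag{1}$$

**Assumption 3.1 (Uniform span).** For some $C>0$, $\mathrm{sp}(V_\tau)\le C$ for all $\tau$.

This is their uniform Lipschitz assumption, and it is in force throughout. Nothing is assumed about other policies. With $\|(r,P)\|=\|r\|_\infty+C\max_{s,a}\|P(\cdot|s,a)\|_{\rm TV}$, their length and curvature are
$$\mathrm{PL}=\int_0^1\|\dot M\|\,d\tau,\qquad \mathrm{Curv}=\int_0^1\|\ddot M\|\,d\tau .$$
Let $G>0$ be any upper bound on $\mathrm{PL}+\mathrm{Curv}$, so that $\|\dot M\|\le G$ everywhere. Put
$$\Lambda(\delta)=\log\big(3+\min\{1/\delta,\ HG/C\}\big).$$

**Reduction to one criterion.** In the discounted case, contraction gives
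$$\|V_\tau-V_{\tau'}\|_\infty\le H\|M(\tau)-M(\tau')\|\le HG|\tau-\tau'|.\tag{2}$$
Replace $P_\tau$ by the restart kernel $\gamma P_\tau+(1-\gamma)d_0$. This does not increase length or curvature. Equation (1) then holds with $\rho_\tau=\langle d_0,V_\tau^\star\rangle/H$, and a stationary policy $\pi$ has average reward $\langle d_0,V^\pi_\tau\rangle/H$. Section 4 and the upper-bound proofs use this form.

The shortfall of an action is
$$A_\tau(s,a)=\rho_\tau+V_\tau(s)-r_\tau(s,a)-P_\tau V_\tau(s,a)\ge0.$$
In the discounted case it equals $V^\star_\tau(s)-Q^\star_\tau(s,a)$. A stationary policy is *$\varepsilon$-accurate* at $\tau$ if its expected shortfall is at most $\varepsilon$ in every state, and *greedy* if $\varepsilon=0$. For example, maximizing any $Q$ with $\|Q-Q^\star_\tau\|_\infty\le\varepsilon/2$ gives an $\varepsilon$-accurate policy.

## 4 Controlling Drift Across Scales

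All our upper bounds follow from one estimate. It concerns behaviour that is nearly greedy for one model and nearly stationary in a neighbouring one.

**Definition 4.1 (Probe).** Fix $\delta\in(0,1]$. A probe at $\tau$ is a joint law of $(s,a,y,s')$ with $y\in[0,\delta]$ and $s'\sim P_{\tau+y}(\cdot|s,a)$ given $(s,a,y)$. Its defect is
$$e=\mathbb E A_\tau(s,a)+C\,\|\mathrm{law}(s)-\mathrm{law}(s')\|_{\rm TV}.$$

**Proposition 4.2 (Summed second-order estimate).** Take a lattice of spacing $\delta$, and attach one probe to each of any subset of its points in $[-1,1]$. Let $\mathcal E$ be the sum of their defects, and let $\mathcal R=G\delta\Lambda(\delta)^3$. For $x\in\{\delta,2\delta\}$, summing over these probes,
$$\sum_\tau\mathbb E A_{\tau+x}(s,a)\lesssim\mathcal R+\mathcal E,\tag{3}$$
$$\sum_\tau\mathbb E\big|(P_{\tau+x}-P_{\tau+y})(V_{\tau+x}-V_\tau)(s,a)\big|\lesssim\mathcal R+\sqrt{\mathcal R\mathcal E}.\tag{4}$$
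Moreover, summing over the whole lattice,
$$\sum_\tau|\rho_{\tau+\delta}-2\rho_\tau+\rho_{\tau-\delta}|\lesssim\mathcal R.\tag{5}$$

The quantity in (4) is the interaction between a change of kernel and a change of value. It vanishes when only rewards drift, and bounding it by supremum norms loses a factor $H$. We instead split the change of value into dyadic scales, which costs $\Lambda^2$. Passing from total variation to Hellinger distance costs the third logarithm.

## 5 Pricing Stale Policies and Kinks

Let $\tau_t=t/T$. For stationary policies $\pi_t$, the dynamic regret is
$$\mathrm{DynReg}(T)=\sum_{t=1}^T\langle d_0,\,V^\star_{\tau_t}-V^{\pi_t}_{\tau_t}\rangle .$$

**Theorem 5.1 (Second-order regret).** Let $1\le\ell\le T$ be an integer lag, and let $\pi_t$ be $\varepsilon_t$-accurate at $\tau_{t-\ell}$. Then
$$\frac{\mathrm{DynReg}(T)}{H}\ \lesssim\ \frac{G\,\ell^2\,\Lambda(\ell/T)^3}{T}+\sum_{t=1}^T\varepsilon_t .$$
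In the undiscounted case, the same bound holds for the sum of the average-reward losses from $d_0$.

For an exact solver that is one round late, the *cumulative* regret thus tends to zero, under any tie-breaking rule. This refutes the asserted lower bound mentioned in the introduction.

Length alone cannot give such a result. With one state and two actions paying $0$ and $\cos(\pi T\tau)/T$, the length is $2$ and the same solver has regret $H$.

For a continuous function $f$ on $[0,1]$, let $\mathrm{TC}(f)$ be the total variation norm of its distributional second derivative on $(0,1)$. For piecewise smooth $f$, this is $\int|f''|$ plus the sizes of all jumps of $f'$.

**Theorem 5.2 (Total curvature of the optimal value).** In the discounted case, every state $s$ satisfies
$$\mathrm{TC}\big(\tau\mapsto V^\star_\tau(s)\big)\lesssim HG\log^3(3+HG/C).$$

Length and curvature therefore already pay for the kinks of the optimal value, regardless of their number.

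**Theorem 5.3 (Three logarithms are necessary).** There is an absolute constant $N_0$ with the following property. If $H<\infty$ and $N=\min\{T,H\}\ge N_0$, there are an initial state $s_0$ and a path with $C=1$, $\mathrm{PL}\le1$ and $\mathrm{Curv}=0$ such that
$$\mathrm{DynReg}(T)\gtrsim\frac{H\log^3N}{T}$$
for every choice of policies $\pi_t$ optimal at $\tau_{t-1}$. For $T=\lceil H\rceil$, this path also has $\mathrm{TC}(\tau\mapsto V^\star_\tau(s_0))\gtrsim H\log^3H$.

In the construction, random walks of different widths register the drift and turn the reward against it. The walk of width $2^j$ contributes a loss proportional to $j$, which gives two logarithms. The third comes from a transition probability that vanishes at the end of the line. Narrow walks offset any profit from wide ones, and this keeps the optimal span bounded.

## 6 Replanning on a Single Trajectory

So far each policy was evaluated in a fixed MDP. Now take the undiscounted case and run one trajectory from $d_0$ for $T$ steps, with step $t$ governed by $M(t/T)$. The *clairvoyant regret* of an agent is its deficit in expected total reward against the best controller that knows the whole path. An agent is *causal* if at step $t$ it knows the path only on $[0,t/T]$.

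The *$n$-periodic planner* adopts a greedy policy of the current model every $n$ steps and keeps it in between. It does not estimate or extrapolate the drift.

**Theorem 6.1 (Frozen-model replanning).** For $1\le n\le T$, the clairvoyant regret of this planner is
$$O\Big(\frac{CT}{n}+\frac{Gn^2}{T}\log^3(3+T/n)\Big).$$
For $C,G\le1$, $T\ge3$ and $n=\lceil T^{2/3}/\log T\rceil$, it is $O(T^{1/3}\log T)$.

**Proposition 6.2 (Value of foresight).** For large $T$, every causal agent has clairvoyant regret $\Omega(T^{1/3})$ on some path with $C,G\le1$. If only $C,\mathrm{PL}\le1$ is required, the lower bound is $\Omega(\sqrt T)$.

Ignoring the drift between plans is thus minimax optimal among causal strategies, up to one logarithm.

## 7 Conclusion

A uniform bound on the span of optimal values makes stale policies accurate to second order along a path of bounded curvature. No gap or mixing condition is needed, and the factor $\log^3$ cannot be removed. The results concern the discrete metric and a uniform clock, and they isolate the cost of delay from that of estimating the model. We do not settle general Wasserstein metrics or the remaining logarithm in Section 6.

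## Appendix A. Proofs

In the upper bounds we divide rewards by $C$, and so assume $C=1$.

### A.1 Proof of Proposition 4.2

**Scales.** Write $\Lambda=\Lambda(\delta)$. Let $\Gamma$ be the set of lattice points in $[-4,5]$, and put $\langle F\rangle=\delta\sum_{\tau\in\Gamma}F(\tau)$. Then $8\le\langle1\rangle\le10$. Give each point of $\Gamma$ that has no probe one of defect zero, using $y=0$ and a stationary law of a greedy policy. Thus $\langle e\rangle=\delta\mathcal E$.

The *scales* are $u_j=2^j\delta$ for $0\le j\le J$, where $u_J\in[2,4)$. Let $u_*$ be the largest scale not exceeding $1/(HG)$, or $\delta$ if there is none. There are $O(\Lambda)$ scales $u\ge u_*$. With $w_x=\min\{1,|x|/u_*\}$, it follows that
$$\sum_{j=0}^J\sqrt{w_{u_j}}\lesssim\Lambda.\tag{6}$$

Let $\nu$ have density $\|\ddot M\|$ on $[0,1]$ and atoms $\|\dot M(0)\|$ and $\|\dot M(1)\|$ at the endpoints. Its mass is at most $3G$. Define
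$$k_u(\tau)=\frac{\nu([\tau-2u,\tau+2u])}{u},\qquad I(\tau)=G+\sum_{j:\,u_j\ge u_*}k_{u_j}(\tau).$$
Each real number lies in at most $5u/\delta$ of the windows of scale $u$ centred on $\Gamma$. Hence
$$\langle k_u\rangle\le15G,\qquad G\lesssim\langle I\rangle\lesssim G\Lambda.\tag{7}$$
Any two difference quotients of $M$ within $[\tau-2u,\tau+2u]$ differ by at most $uk_u$. In this window, second differences of step $u$ therefore have norm at most $u^2k_u$, and $M$ is within $4u^2k_u$ of each of its chords.

From now on, subscripts on $P,r,V,A,\rho$ are offsets from the lattice point $\tau$.

**Step 1: Hellinger distances.** Write $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We claim that for every scale $u\ge u_*$ and every row of the kernel,
$$h^2(P_x,P_y)\lesssim u^2I\qquad(|x|,|y|\le u).\tag{8}$$

Use $\chi(p,q)=\sum(p-q)^2/(p+q)$. It is jointly convex and satisfies $h^2\le\chi\le\|p-q\|_1$. Its partial derivatives lie in $[-3,1]$, so it is Lipschitz in $\ell_1$. Moving $p$ and $q$ halfway to their midpoint divides it by four.

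Put $\chi_u=\chi(P_{-u},P_u)$. Comparison with the chord over $[-2u,2u]$ gives
$$\frac{\chi_u}{u^2}\le\frac{\chi_{2u}}{(2u)^2}+O(k_u).$$
Since $\chi_{u_J}\le2G$, iteration gives $\chi_u\lesssim u^2I$. By joint convexity, any two points on the chord over $[-u,u]$ have $\chi\le\chi_u$. Comparison with that chord proves (8).

**Step 2: An energy inequality.** For the probe at $\tau$, define
$$Lf=f(s)-P_yf(s,a),\qquad \mathcal N(f)^2=\mathbb E\big(f(s')-f(s)\big)^2.$$
Then $\mathcal N$ is a seminorm and $|\mathbb ELf|\le e\,\mathrm{sp}(f)$. For every constant $\lambda$,
$$\mathcal N(f)^2\le2\,\mathrm{sp}(f)\,\mathbb E|Lf+\lambda|+e\,\mathrm{sp}(f)^2.\tag{9}$$
To see this, shift $f$ so that $\mathbb Ef(s)=0$. Then $|f|\le\mathrm{sp}(f)$, and
$$\mathcal N(f)^2=\mathbb E[f(s')^2-f(s)^2]+2\,\mathbb E[f(s)(Lf+\lambda)].$$

**Step 3: The interaction term.** Put
$$D_x=V_x-V_0,\qquad b_x=r_x+(P_x-P_y)V_0,\qquad c_x=(P_x-P_y)D_x.$$
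The definition of $A_x$, evaluated at $(s,a)$, reads
$$\rho_x+LV_x=A_x+b_x+c_x.\tag{10}$$
For fixed $(s,a,y)$, the number $b_x$ is a $1$-Lipschitz affine function of $M(\tau+x)$. Also $c_0=0$. Assumption 3.1 and (2) give $\mathrm{sp}(D_x)\le2w_x$ for $x=\pm u_j$.

Define
$$\sigma=\max_{x=\pm u_j}\frac{\mathcal N(D_x)}{|x|},\qquad B=\sqrt I\,\sigma+I,\qquad\beta=\langle B\rangle.$$
Then $G\lesssim\beta<\infty$. We claim that
$$\mathbb E|c_x|\lesssim x^2B\qquad(x=\pm u_j).\tag{11}$$

Let $u=\max\{|x|,u_*\}$. Apply the identity
$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$$
to $f-f(s)$, with $p=P_y(\cdot|s,a)$ and $q=P_{-u}(\cdot|s,a)$. Cauchy–Schwarz and (8) give
$$\mathbb E|(P_{-u}-P_y)f|\lesssim u\sqrt I\,\mathcal N(f)+u^2I\,\mathrm{sp}(f).$$
When $x\ne y$, the quotients $(P_x-P_y)/(x-y)$ and $(P_y-P_{-u})/(y+u)$ differ by at most $uk_u\le uI$. Since $|x-y|\le2|x|$,
$$\mathbb E|(P_x-P_y)f|\lesssim|x|\big(\sqrt I\,\mathcal N(f)+uI\,\mathrm{sp}(f)\big).$$
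Taking $f=D_x$, whose span is at most $2|x|/u$, proves (11).

**Step 4: Switches cancel in the sum.** For a scale $u$, put $\Delta_u=\rho_u-2\rho_0+\rho_{-u}$. Take expectations in (10) at $x=u,0,-u$ with weights $1,-2,1$. This gives
$$\big|\mathbb E(A_u+A_{-u})-\Delta_u\big|\lesssim e+u^2(k_u+B).$$
The gain is constant on either side of $[0,1]$, and $u<4$ is a multiple of $\delta$. The sum $\langle\Delta_u\rangle$ therefore telescopes to zero. This bounds $\langle\mathbb E(A_u+A_{-u})\rangle$, and nonnegativity of the shortfalls then bounds $\langle|\Delta_u|\rangle$:
$$\langle\mathbb EA_u\rangle+\langle\mathbb EA_{-u}\rangle+\langle|\Delta_u|\rangle\lesssim\langle e\rangle+u^2\beta.\tag{12}$$

**Step 5: Closing the inequality.** For $x=\pm u_j$ with $j<J$, let $F_x=D_{2x}-2D_x$. Its span is at most $8w_x$. Apply (10) at $2x,x,0$, and set $\lambda=\rho_{2x}-2\rho_x+\rho_0$. Then
$$\mathbb E|LF_x+\lambda|\lesssim\mathbb E(A_{2x}+A_x)+e+x^2(k_{|x|}+B).$$
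By (7), (9) and (12),
$$\langle\mathcal N(F_x)^2\rangle\lesssim w_x\big(\langle e\rangle+x^2\beta\big).\tag{13}$$
For $x=\pm u_J$, set $F_x=D_x$. Here $w_x=1$, and (13) follows in the same way from (10) at $x,0$ and $|b_x-b_0|\le G$.

Iterating $D_x/x=D_{2x}/(2x)-F_x/(2x)$ gives
$$\sigma\le\sum_{x=\pm u_j}\frac{\mathcal N(F_x)}{|x|}.$$
Minkowski's inequality, (6) and (13) yield
$$\langle\sigma^2\rangle^{1/2}\lesssim\frac{\sqrt{\langle e\rangle}}{\delta}+\Lambda\sqrt\beta.$$
On the other hand, $\beta\le\langle I\rangle+\langle I\rangle^{1/2}\langle\sigma^2\rangle^{1/2}$. Using (7) and multiplying by $\delta$,
$$\delta\beta\lesssim\mathcal R+\sqrt{\mathcal R\mathcal E}+\sqrt{\mathcal R\,\delta\beta}.$$
Hence $\delta\beta\lesssim\mathcal R+\sqrt{\mathcal R\mathcal E}$. Now (12) gives (3), and (11) gives (4). Choosing all probes with defect zero in (12) gives (5). ∎

### A.2 Proofs of Theorems 5.1 and 5.2

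For Theorem 5.1, take $\delta=\ell/T$. For round $t$, define a probe at $\tau_{t-\ell}$ as follows. Set $y=\delta$, draw $s$ from the Cesàro limit law of $\pi_t$ in $M(\tau_t)$ started from $d_0$, and draw $a\sim\pi_t(\cdot|s)$.

This law is stationary, so the defect is at most $\varepsilon_t$. Stationarity also gives $\mathbb EA_{\tau_t}=\rho_{\tau_t}-\mathbb Er_{\tau_t}$, which is the average-reward loss in round $t$. Apply (3) to each residue class of $t$ modulo $\ell$ and add the $\ell$ bounds.

For Theorem 5.2, let $d_0$ be the point mass at $s$, so that $V^\star_\tau(s)=H\rho_\tau$. Integrating (5) over translations of the lattice gives
$$\int_{\mathbb R}\frac{|\rho_{\tau+\delta}-2\rho_\tau+\rho_{\tau-\delta}|}{\delta^2}\,d\tau\lesssim G\log^3(3+HG).$$
As $\delta\to0$, the signed quotients converge to $\rho''$ in distributions. So $\rho''$ is a measure whose total variation obeys the same bound. ∎

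### A.3 Proof of Theorem 5.3

For $\theta\in[-1,1]$, let $S_\theta$ be the kernel on $\{-m,\dots,m\}$ that steps up with probability $(1+\theta)/2$ and down otherwise. A step that would leave the set is suppressed. Let $\bar X$ be its stationary mean.

**Lemma A.1 (One walk).** Let $\theta,\alpha\in(0,1]$ and $n_0=\min\{m^2,m/\theta\}/20$.

1. Started uniformly, the chain $(1-\alpha)\mathrm{Id}+\alpha S_\theta$ has $\mathbb EX_t\ge\frac\theta3\min\{\alpha t,n_0\}$. In particular, $\bar X\ge\theta n_0/3$.
2. There is $\psi$ with $\psi-S_\theta\psi=X-\bar X$ and $\mathrm{sp}(\psi)\le24m^3$.

*Proof.* One step changes the uniform law only by moving mass $\alpha\theta/(2m+1)$ from $-m$ to $m$. Hence
$$\mathbb EX_{t+1}-\mathbb EX_t=\frac{\alpha\theta}{2m+1}\big(\mathbb E_mX_t-\mathbb E_{-m}X_t\big),$$
which is nonnegative by monotone coupling.

For a walk started at an endpoint, let $Y_t$ be its distance from that endpoint. Each step increases $\mathbb EY_t^2$ by at most $\alpha(1+4\theta m)$. So $\mathbb EY_t\le m/2$ while $\alpha t\le n_0$, and the displayed increment is then at least $\alpha\theta/3$. Summing proves part 1.

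The expected time for $S_\theta$ to hit $m$ is at most its largest value for $\theta=0$, which is $2m(2m+1)\le6m^2$. Let $\psi$ be the expected sum of $X_t-\bar X$ before that time. Then $|\psi|\le12m^3$, and the required equation holds away from $m$. Averaging against the stationary law, which charges $m$, shows that it holds at $m$ too. ∎

Now drive $J$ walks $X_1,\dots,X_J$, with $m_j=2^j$, by the same steps. Write $S_\theta$ for their joint kernel, and put
$$f(X)=-\sum_{j=1}^Jj4^{-j}X_j,\qquad |f|\le2.$$

**Lemma A.2 (A bounded potential).** There is an absolute constant $K\ge2$ with the following property. For all $J\ge1$ and $\theta\in[-1,1]$, there is $\phi$ with $0\le\phi\le K$ such that $\theta f+S_\theta\phi-\phi$ is either (i) a nonpositive constant, or (ii) everywhere at most $-4^{-J}$.

*Proof.* The case $\theta=0$ is trivial, and by reflection we may assume $\theta>0$. Put $K_1=2^{300}$ and $K=48K_1$. Let $k$ be the largest integer in $[1,J]$ with $\theta k2^k\le K_1$. Up to an additive constant, set
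$$\phi=-\theta\sum_{j\le k}j4^{-j}\psi_j(X_j).$$
Its span is at most $24\theta\sum_{j\le k}j2^j\le K$, and
$$\theta f+S_\theta\phi-\phi=-\theta\sum_{j\le k}j4^{-j}\bar X_j-\theta\sum_{j>k}j4^{-j}X_j.\tag{14}$$
If $k=J$, this is case (i).

Otherwise $\theta(k+1)2^{k+1}>K_1$. This forces $k\ge240$ and $(k+1)\min\{\theta,2^{-k}\}\ge240\cdot2^{-k}$. Lemma A.1 then gives
$$\sum_{j\le k}j4^{-j}\bar X_j\ge\frac{k(k+1)}{120}\min\{\theta,2^{-k}\}\ge2k2^{-k}.$$
The other sum in (14) has absolute value at most $(k+2)2^{-k}$. So (14) is at most $-\theta(k-2)2^{-k}\le-K_14^{-k-1}\le-4^{-J}$. ∎

**The path.** Let $J$ be the largest integer with $6K4^J\le\sqrt N$. For large $N_0$, we have $J\ge1$ and $J\gtrsim\log N$. Call the grid points $z=i/T\in[N^{-1/2},1]$ *centres*. The MDP has an initial state $s_0$, an absorbing state with reward zero, and one copy of the $J$ walks for each centre.

At $s_0$ the agent selects a centre, receives zero, and enters that copy with independent uniform coordinates. In copy $z$ there are two actions.

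- *Continue* pays $(\tau-z)f(X)/2$. The walks step up with probability $\tau/2$, step down with probability $z/2$, and otherwise stay.
- *Quit* pays $-3K$ and moves to the absorbing state.

The path is affine in $\tau$. With $\alpha=(\tau+z)/2$ and $\theta=(\tau-z)/(\tau+z)$, continuing has reward $r=\alpha\theta f$ and kernel $P=(1-\alpha)\mathrm{Id}+\alpha S_\theta$. For every $\tau\in[0,1]$,
$$\alpha H\ge\sqrt N/2\ge3K4^J.\tag{15}$$

**The span is bounded.** Lemma A.2 gives $r+P\phi-\phi\le-\eta$ for some $\eta\ge0$. Equality holds in case (i), and in case (ii) we may take $\eta=\alpha4^{-J}\ge3K/H$.

Consider a strategy that quits at time $\zeta\le\infty$, and put $q=\mathbb E\gamma^\zeta$. Since $\phi\ge0$, we also have $r+\gamma P\phi-\phi\le-\eta$. By telescoping, the value of the strategy from any state of the copy is at most
$$K-\eta H(1-q)-3Kq.\tag{16}$$
Quitting is always available, so all optimal values lie in $[-3K,K]$. We may take $C=4K$, and then $\mathrm{PL}\le1+C/2\le C$. Dividing all rewards by $4K$ at the end gives the stated normalization.

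**A wrong centre has negative value.** Let $W(X)$ be the value of continuing forever in copy $z$, and let $W_z$ be its uniform average. We claim that the optimal value on entering copy $z$ is at most
$$\max\{W_z,-K\}.\tag{17}$$
In case (ii), this follows from (16). In case (i),
$$W=-\eta H+\phi-(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}\phi,$$
so $\mathrm{sp}(W)\le2K$. Quitting at $\zeta$ then yields
$$W_z-\mathbb E[\gamma^\zeta W(X_\zeta)]-3Kq\le(1-q)W_z-qK,$$
which proves (17).

By Lemma A.1 and reflection, the expected reward of continuing from the uniform law is nonpositive at every step. From step $t_0=\lceil4^J/\alpha\rceil$ onward, it is at most
$$-\frac{J^2}{120}\,\alpha|\theta|\min\{|\theta|,2^{-J}\}.$$
By (15), $t_0\le H/2$, so $\gamma^{t_0}\ge1/2$.

Suppose that $\tau\ge N^{-1/2}$ and $|\tau-z|\ge1/(2T)$. Then $\alpha|\theta|\ge1/(4T)$. Also $\tau T\ge\sqrt N\ge2^J$, so both $|\theta|$ and $2^{-J}$ are at least $1/(5\tau T)$. Therefore
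$$W_z\le-\kappa(\tau),\qquad\kappa(\tau)=\frac{HJ^2}{4800\,\tau T^2}.\tag{18}$$

**Regret.** At a centre $\tau=z$, continuing forever in copy $z$ has value zero. Quitting and all other copies have negative value, by (17) and (18). Every optimal policy therefore selects $z$ and never quits there.

At the next centre $\tau=z+1/T$, the optimal value at $s_0$ is again zero, while that policy has value at most $-\gamma\kappa(\tau)$. All other rounds have nonnegative regret, so
$$\mathrm{DynReg}(T)\gtrsim\frac{HJ^2}{T}\sum_{i=\lceil T/\sqrt N\rceil}^{T-1}\frac1{i+1}\gtrsim\frac{H\log^3N}{T}.$$

**Total curvature.** If $T=\lceil H\rceil$, then $\kappa(\tau)\le K$ for $\tau\ge N^{-1/2}$. The function $V^\star_\tau(s_0)$ vanishes at consecutive centres and is at most $-\gamma\kappa(\tau)$ at their midpoint $\tau$. Its total curvature between them is thus at least $4T\gamma\kappa(\tau)$. The same harmonic sum gives $\Omega(H\log^3H)$. ∎

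### A.4 Proof of Theorem 6.1

Put $\delta=n/T$ and $m=\lceil T/n\rceil$. Complete the last block with steps in $M(1)$, during which the clairvoyant controller acts greedily. By (1), in $n'$ such steps a greedy policy earns at least $n'\rho_1-1$, and any agent earns at most $n'\rho_1+1$. It therefore suffices to bound the regret over the $m$ complete blocks, at an additive cost of $2$.

Fix any agent, causal or not. For the block starting at $t_0$, define a probe at $\tau=t_0/T$ by drawing $i$ uniformly from $\{0,\dots,n-1\}$ and setting
$$(s,a,y,s')=(s_{t_0+i},\,a_{t_0+i},\,i/T,\,s_{t_0+i+1}).$$
The laws of $s$ and $s'$ are within $1/n$ in total variation. In the offset notation of A.1, put $Z=\sum_\tau\mathbb EA_0$. Then $\mathcal E\le Z+m/n$.

Let $\lambda=y/(2\delta)\in[0,1/2]$. Comparison with a chord gives
$$r_y=b_y=(1-\lambda)b_0+\lambda b_{2\delta}+O(\delta^2k_\delta).$$
Substitute (10) for $b_0$ and $b_{2\delta}$. The weights are monotone in $i$, so summation by parts bounds $\mathbb E[(1-\lambda)LV_0+\lambda LV_{2\delta}]$ by $O(1/n)$ in absolute value. Summing over blocks and using (4) and (7), the agent's expected total reward divided by $n$ equals
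$$\bar\rho-\sum_\tau\mathbb E\big[(1-\lambda)A_0+\lambda A_{2\delta}\big]+O\big(m/n+\mathcal R+\sqrt{\mathcal RZ}\big).$$
Here $\bar\rho=\sum_\tau\mathbb E[(1-\lambda)\rho_0+\lambda\rho_{2\delta}]$ does not depend on the agent.

For every agent, the subtracted sum is at least $Z/2$. Maximizing over $Z\ge0$ bounds the expression above by $\bar\rho+O(m/n+\mathcal R)$. For the periodic planner $Z=0$, and (3) bounds it below by $\bar\rho-O(m/n+\mathcal R)$. The regret is thus $O(m+n\mathcal R)$, as claimed. ∎

### A.5 Proof of Proposition 6.2

The states are $0$ and $1$, and the action $a$ is the next state. The reward is $f(\tau)s-|a-s|$. Equation (1) has a solution with gain $\max\{f,0\}$ and span $1+|f|$.

Let $n\ge8$. On a block of $n$ steps starting at a multiple of $n$, a *bump of weight $w$* is
$$f(\tau)=\frac{8w}{3n}\sin^4(\pi T\tau/n).$$
Its values over the block sum to $w$, and the first is zero. The best reward in the block, from state $u$ to state $v$, is therefore
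$$\max_{c\in\{0,1\}}\{cw-|u-c|-|c-v|\}.$$

Use $\lfloor T/(3n)\rfloor$ cells of three bumps with weights $(-3,\,1,\,3\xi)$, where the signs $\xi$ are independent and uniform. Set $f=0$ afterwards. This path is $C^2$, with $C\le2$, $\mathrm{PL}\lesssim T/n^2$ and $\mathrm{Curv}\lesssim T^2/n^3$.

Fix the states $u$ and $v$ in which the agent starts and ends a cell, and let $z$ be its state at the start of the third bump. The best reward in the first two bumps is $-u$, for either value of $z$. In the third it is $1+z+v$ if $\xi=1$, and $-z-v$ if $\xi=-1$. So whenever $z\ne(1+\xi)/2$, the trajectory can be improved by at least $1$ inside the cell without changing its endpoints.

A causal agent chooses $z$ independently of $\xi$. Transitions are deterministic, so a clairvoyant controller can follow any improved trajectory. For some choice of signs, the regret is therefore at least $\frac12\lfloor T/(3n)\rfloor$. Take $n=\lceil T^{2/3}\rceil$ for the first claim and $n=\lceil\sqrt T\rceil$ for the second, and divide rewards by an absolute constant. ∎
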